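# Dimension-free posterior recovery from conditional generative adversarial networks with full gradient penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional Wasserstein GAN with full gradient penalty is trained to reduce the Wasserstein-1 distance $w$ between the true and generated joint laws of an inferred vector and a measurement. Ray, Murgoitio-Esandi, Dasgupta and Oberai gave a qualitative convergence theorem for the posterior statistics obtained by evaluating such a generator at perturbed measurements. For Gaussian measurement noise, we find the best guarantee of this kind that is uniform in the dimension. If the signal-to-noise ratio is at most $B$, an explicit signed combination of noise-preserving perturbations has mean posterior error $O(Bw\log^{3/2}(1/w))$, with an absolute constant. The prior, the forward map and the generator need no regularity. No model-independent linear evaluation rule does better, apart from an absolute factor. Among rules with nonnegative weights the optimal order is $w^{2/3}$. Additive perturbations, including the original one, have worst-case error at least $1/9$ however small $w$ is.

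## 1. Introduction

In a probabilistic inverse problem, one seeks the law of an unknown field given a noisy measurement of a system's response. When both are discretized fields, they have thousands of components. An error estimate for such a problem is therefore informative only if its dependence on the dimension is controlled.

Conditional Wasserstein GANs (cWGANs) learn to sample the posterior from simulated pairs of fields and measurements. Adler and Öktem [2] constrain the critic to be Lipschitz in the inferred vector. Ray et al. [1] constrain it in both arguments (Full-GP), so that ideal training minimizes the Wasserstein-1 distance $w$ between joint laws. Their Theorems 4.1 and 4.2 assert that posterior expectations are recovered as $w\to0$, when the generator is evaluated at the measurement $\hat y$ or at $\hat y+\sigma\xi$ with $\xi$ standard Gaussian. No rate is given, and $\sigma$ depends on the measurement and the statistic in an unspecified way.

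Later work has made the passage from joint to conditional laws quantitative. Chemseddine, Hagemann and Wald [3] showed that the joint distance does not in general control the mean distance between conditionals. Blanchet et al. [5] bound the adapted Wasserstein distance, which compares conditionals, by $C\sqrt w$ when both laws have Lipschitz conditionals. Acciaio, Hou and Pammer [6] obtain $Cw^{k/(k+1)}$ when both have Sobolev densities of order $k$. Altekrüger, Hagemann and Steidl [4] convert a mean conditional error $\epsilon$ into a pointwise error $C\epsilon^{1/(m+1)}$ for Lipschitz generators and $m$ measurements. These estimates require regularity of the learned law and depend on the dimension. The dimension also enters the smoothing bounds of Martino et al. [7] for kernel objectives. Lee and Ma [8] prove dimension-free comparisons for Gaussian mixtures, but between $f$-divergences, which $w$ does not control for a general generator.

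In this work we assume additive Gaussian noise, as in both physics-based experiments of [1], and allow any measurable generator. We determine the best mean posterior error that can be guaranteed in all dimensions.

| Evaluation of the generator | Optimal error as $w\to0$ |
|---|---|
| additive perturbations, even with signed weights | $\asymp 1$ |
| arbitrary random perturbations | $\asymp_B w^{2/3}$ |
| arbitrary perturbations with signed weights | $\asymp Bw\log^{3/2}(1/w)$ |

The last two rates are attained by one explicit algorithm, which requires no retraining and no forward solves.

Several ingredients are borrowed. The perturbation is the preconditioned Crank–Nicolson proposal [9], applied here to the measurement. Adding noise at several levels and extrapolating is the idea of simulation-extrapolation [10]. Ornstein–Uhlenbeck smoothing is a known route to Sobolev–Kantorovich inequalities [11], and its complex extension is used in [13]. Dimension-free polynomial approximation of posterior means for bounded signals appears in the analysis of diffusion samplers [12], and is close in spirit to our Lemma 4.3. To our knowledge, the resulting bounds and their optimality are new.

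Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 proves the error estimates and compares them with [1]. Section 5 proves the matching lower bounds, and Section 6 concludes.

## 2. Background

### 2.1. Problem setup

Let $X\in\mathbb R^{N_X}$ have prior $\mu_X$, and let
$$Y=\mathcal F(X)+\eta\in\mathbb R^m,\qquad \eta\sim\gamma:=\mathcal N(0,I_m),$$
with $\mathcal F$ measurable and $\eta$ independent of $X$. A general noise covariance $\Gamma$ is reduced to this case by whitening, which multiplies Wasserstein distances by at most $\max(1,\|\Gamma^{-1/2}\|)$. The joint law is $\mu_{XY}$. The marginal is $\mu_Y=p\gamma$ and the posterior is $\pi_y$, where
$$p(y)=\int e^{\mathcal F(x)\cdot y-|\mathcal F(x)|^2/2}\mu_X(dx),\qquad \pi_y(dx)=\frac{e^{\mathcal F(x)\cdot y-|\mathcal F(x)|^2/2}}{p(y)}\,\mu_X(dx).\tag{1}$$

For a finite signed measure $\alpha$ on a Euclidean space we use the bounded-Lipschitz norm
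$$\|\alpha\|=\sup\Big\{\int q\,d\alpha:\ |q|\le1,\ \operatorname{Lip}(q)\le1\Big\}.$$
The supremum can be restricted to a fixed countable family. On probability measures this norm metrizes weak convergence. It is at most $W_1$, with equality on sets of diameter at most $2$.

### 2.2. Conditional GANs and evaluation rules

A generator is a measurable map $g(z,y)$, where the latent law $\mu_Z$ has no atoms. It defines
$$\pi^g_y=g(\cdot,y)_\#\mu_Z,\qquad \mu^g_{XY}(dx,dy)=\pi^g_y(dx)\,\mu_Y(dy).$$
With an optimal critic, the Full-GP objective is $W_1(\mu_{XY},\mu^g_{XY})$.

An *evaluation rule* is a measurable kernel $K(y,d\tilde y)$ of finite signed measures on $\mathbb R^m$. Its output and its mean error are
$$(K\pi^g)_y=\int\pi^g_{\tilde y}\,K(y,d\tilde y),\qquad \mathcal E(K)=\int\big\|(K\pi^g)_y-\pi_y\big\|\,\mu_Y(dy).$$
The supremum over statistics $q$ is thus taken inside the average over measurements.

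We call $K$ a *sampling rule* if every $K(y,\cdot)$ is a probability measure. We call it *additive* if $K(y,\cdot)=\alpha(\cdot-y)$ for a fixed signed measure $\alpha$. The rule $\mathcal N(y,\sigma^2I)$ of [1] has both properties.

## 3. Evaluation with noise-preserving perturbations

Place the origin of the measurement space at $\mathbb EY$. For $0<s\le1$, let $U_s(y,\cdot)$ be the law of $\sqrt{1-s^2}\,y+s\xi$ with $\xi\sim\gamma$. Given an integer $J\ge1$ and $0<\sigma\le1/(2J)$, define
$$s_j=(2j-1)\sigma,\qquad c_j=\prod_{i\le J,\ i\ne j}\frac{s_i^2}{s_i^2-s_j^2},\qquad K_{J,\sigma}=\sum_{j=1}^Jc_jU_{s_j}.\tag{2}$$
The weights do not depend on $\sigma$. For $J=1$ we have $c_1=1$, so $K_{1,\sigma}$ is a sampling rule. For $J=2$ the weights are $9/8$ and $-1/8$.

Put $A=\sum_j|c_j|$. The posterior expectation of $q$ at $\hat y$ is estimated as follows.

1. Draw an index $j$ with probability $|c_j|/A$, and independently draw $\xi\sim\gamma$ and $z\sim\mu_Z$.
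2. Compute $A\operatorname{sign}(c_j)\,q\big(g(z,\sqrt{1-s_j^2}\,\hat y+s_j\xi)\big)$.
3. Average over $M$ independent repetitions.

The result has mean $\int q\,d(K_{J,\sigma}\pi^g)_{\hat y}$. By Lemma 4.1, its standard deviation is at most $(2+\log J)\|q\|_\infty/\sqrt M$.

## 4. Convergence analysis

The analysis uses one assumption on the model and one on the training error.

**Assumption 4.1 (Bounded signal).** $\mathbb E\mathcal F(X)=0$, and $|\mathcal F(X)|\le B$ almost surely, where $B\ge1$.

The first condition is our choice of origin. The second is removed in Corollary 4.1. By (1) and Jensen's inequality,
$$p\ge e^{-B^2/2},\qquad|\nabla\log p|\le B.\tag{3}$$

**Assumption 4.2 (Training error).** $\|\mu^g_{XY}-\mu_{XY}\|\le w$, where $w>0$.

This holds whenever $W_1(\mu_{XY},\mu^g_{XY})\le w$. We write $L=\log(1/w)$. Positive constants $c,C$ are absolute, while $c_B,C_B$ depend only on $B$.

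We begin with the weights.

**Lemma 4.1.** *We have $|c_j|\le4/(\pi(2j-1))$. Consequently $A\le\min(2J,2+\log J)$ and $\sum_j|c_j|/(2j-1)\le\pi/2$. If $G$ is holomorphic near $\{|z|\le R\}$ and $R\ge2s_J$, then*
$$\Big|G(0)-\sum_jc_j\frac{G(s_j)+G(-s_j)}2\Big|\le\Big(\frac{2s_J}R\Big)^{2J}\frac1{2\pi}\int_0^{2\pi}|G(Re^{i\theta})|\,d\theta.\tag{4}$$

*Proof.* Differentiating $\cos(\pi z/2)=\prod_{i\ge1}(1-z^2/(2i-1)^2)$ at $z=2j-1$ gives
$$\prod_{i\ge1,\ i\ne j}\Big|1-\frac{(2j-1)^2}{(2i-1)^2}\Big|=\frac{\pi(2j-1)}4.$$
The factors with $i>J$ are less than one, and the product of the others is $1/|c_j|$. This proves the bounds on the weights.

By the residue theorem, the difference in (4) equals
$$\frac1{2\pi i}\oint_{|z|=R}\frac{G(z)}z\prod_{j=1}^J\frac{s_j^2}{s_j^2-z^2}\,dz.$$
Each factor in the product has modulus at most $(2s_J/R)^2$. ∎

The next lemma converts the joint error into a conditional one.

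**Lemma 4.2.** *Under Assumptions 4.1 and 4.2, for $0<s\le1/B$ and $\hat y\in\mathbb R^m$,*
$$\int\|(U_s\pi^g)_y-(U_s\pi)_y\|\,\mu_Y(dy)\le\frac{9w}s,\qquad \|(U_s\pi^g)_{\hat y}-(U_s\pi)_{\hat y}\|\le\frac{3e^{(|\hat y|^2+B^2)/2}\,w}{s^{m+1}}.$$

*Proof.* Put $\rho=\sqrt{1-s^2}$. Nearly optimal test functions can be chosen measurably from a countable family. It therefore suffices to bound
$$I=\iint q(x,y)\,(U_s\pi^g-U_s\pi)_y(dx)\,p(y)\,\gamma(dy)$$
for measurable $q$ with $|q|\le1$ that is 1-Lipschitz in $x$. The measure $\gamma(dy)U_s(y,d\tilde y)$ is symmetric, so
$$I=\int f\,d(\mu^g_{XY}-\mu_{XY}),\qquad f(x,y)=\frac{\mathbb E_\xi\big[q(x,\rho y+s\xi)\,p(\rho y+s\xi)\big]}{p(y)}.$$

Let $\bar q(x,y)=\mathbb E_\xi\, q(x,y+s\xi)$. This function is bounded by $1$, is 1-Lipschitz in $x$, and is $1/s$-Lipschitz in $y$. Let $u$ have the law of $\mathcal F(X)$. Inserting (1) and shifting $\xi$ by $su$ gives
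$$f(x,y)=\mathbb E_u\big[\omega(u,y)\,\bar q(x,\rho y+s^2u)\big],\qquad\omega(u,y)=\frac{e^{\rho u\cdot y-\rho^2|u|^2/2}}{p(y)}.$$
Concavity of $t\mapsto t^\rho$, together with (3) and $1-\rho\le s^2$, yields
$$\mathbb E_u\,\omega(u,y)\le e^{\rho(1-\rho)B^2/2}\,p(y)^{\rho-1}\le e^{(1-\rho)B^2}\le e.$$
Also $|\nabla_y\omega|\le2B\omega$ by (3). Hence $|f|\le e$, and $f$ has Lipschitz constant at most $e$ in $x$ and at most $e(2B+1/s)\le3e/s$ in $y$. Its joint Lipschitz constant is at most $\sqrt{10}\,e/s<9/s$. The first estimate follows.

For the second, fix a 1-Lipschitz $q(x)$ with $|q|\le1$. The density of $U_s(\hat y,\cdot)$ with respect to $\mu_Y$ is
$$H(y)=s^{-m}\exp\Big(\frac{|\hat y|^2}2-\frac{|\hat y-\rho y|^2}{2s^2}\Big)\Big/p(y).$$
By (3), $H\le H_0:=s^{-m}e^{(|\hat y|^2+B^2)/2}$ and $|\nabla H|\le(1/s+B)H_0$. Apply Assumption 4.2 to $q(x)H(y)$, whose supremum and Lipschitz constant are at most $3H_0/s$. ∎

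It remains to estimate the bias of the rule on the true posterior.

**Lemma 4.3.** *Under Assumption 4.1,*
$$\int\|(K_{J,\sigma}\pi)_y-\pi_y\|\,\mu_Y(dy)\le(110BJ^{3/2}\sigma)^{2J}.$$
*The integrand satisfies the same bound at every $y$ with $|y|\le5BJ$.*

*Proof.* Fix $y$ and $\xi$, and put $V_R(x)=R|\mathcal F(x)\cdot\xi|+R^2|\mathcal F(x)\cdot y|$. Let $R_*$ be the largest $R\in(0,1/2]$ for which $\int e^{V_R}d\pi_y\le3/2$. For complex $z$ and $|q|\le1$, define
$$y_z=\sqrt{1-z^2}\,y+z\xi,\qquad G(z)=\frac{\int q\,e^{\mathcal F\cdot(y_z-y)}d\pi_y}{\int e^{\mathcal F\cdot(y_z-y)}d\pi_y}.$$
For real $z\in[-1,1]$, (1) gives $G(z)=\int q\,d\pi_{y_z}$.

On the disc $|z|\le R_*$ we have $|1-\sqrt{1-z^2}|\le|z|^2$, so the exponents have modulus at most $V_{R_*}$. The denominator is then within $1/2$ of $1$. Thus $G$ is holomorphic near this disc and $|G|\le3$ on it.

If $R_*\ge2s_J$, we apply (4). Otherwise we bound the left side of (4) by $1+A\le3^J$. In both cases it is at most $3^J(2s_J/R_*)^{2J}$, a quantity independent of $q$. Averaging over $\xi$ gives
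$$\|(K_{J,\sigma}\pi)_y-\pi_y\|\le(48J^2\sigma^2)^J\,\mathbb E_\xi R_*^{-2J}.\tag{5}$$

Let $t\ge50B^2J$, and set $R=t^{-1/2}$ and $\beta=t/(10B^2)\ge5J$. If $y\sim\mu_Y$ and $x\sim\pi_y$, then $y=\mathcal F(x)+\eta$ with $x,\eta,\xi$ independent. Therefore
$$\mathbb E\int e^{\beta V_R}d\pi_y\le4\exp\Big(\tfrac12\beta^2B^2(R^2+R^4)+\beta R^2B^2\Big)\le4e^{2\beta^2R^2B^2}=4e^{\beta/5}.$$
For a fixed $y$ with $|y|\le5BJ\le\beta B$, the same final bound follows from $|\mathcal F\cdot y|\le\beta B^2$. In either case, the inequalities of Markov and Jensen and the bound $\log(3/2)>2/5$ give
$$\mathbb P(R_*^{-2}>t)\le(2/3)^\beta\,4e^{\beta/5}\le4e^{-t/(50B^2)}.$$
It follows that
$$\mathbb ER_*^{-2J}\le(50B^2J)^J+4J!\,(50B^2)^J\le(250B^2J)^J.$$
Insert this in (5) and use $48\cdot250<110^2$. ∎

We can now state the main estimate.

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold. For all dimensions $N_X,m$, all $J\ge1$ and all $0<\sigma\le1/(2BJ)$,*
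$$\mathcal E(K_{J,\sigma})\le\frac{15w}\sigma+(110BJ^{3/2}\sigma)^{2J}.\tag{6}$$
*In particular:*

*(a) If $Bw\le1$, the sampling rule with $J=1$ and $\sigma=\frac1{10}(w/B^2)^{1/3}$ satisfies $\mathcal E\le271(Bw)^{2/3}$.*

*(b) If $w\le1/e$, the rule with $J=\lceil L\rceil$ and $\sigma=(220BJ^{3/2})^{-1}$ satisfies $\mathcal E\le CBw\log^{3/2}(1/w)$.*

*Moreover, at every $\hat y$ with $|\hat y|\le5BJ$,*
$$\|(K_{J,\sigma}\pi^g)_{\hat y}-\pi_{\hat y}\|\le\frac{5e^{(|\hat y|^2+B^2)/2}\,w}{\sigma^{m+1}}+(110BJ^{3/2}\sigma)^{2J}.\tag{7}$$

*Proof.* Write
$$K_{J,\sigma}\pi^g-\pi=\sum_jc_j(U_{s_j}\pi^g-U_{s_j}\pi)+(K_{J,\sigma}\pi-\pi).$$
Every $s_j$ is at most $1/B$. By Lemmas 4.1 and 4.2, the mean norm of the sum is at most $9\pi w/(2\sigma)\le15w/\sigma$. Lemma 4.3 bounds the last term, which proves (6). The pointwise parts of the same lemmas give (7). Statements (a) and (b) follow by substitution. In (b) the last term of (6) is $4^{-J}\le w$. ∎

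**Corollary 4.1 (Unbounded signals).** *Let the prior and the forward map be arbitrary, and let Assumption 4.2 hold. Suppose that $\mathcal F(X)$ lies in a Borel set of diameter at most $B$, where $B\ge1$, with probability $1-\delta>0$. Place the origin at the mean of $\mathcal F(X)$ conditioned on this event. Then (6) holds with $w+5\delta$ in place of $w$.*

*Proof.* Mark by $\circ$ the model whose prior is conditioned on the event. It satisfies Assumption 4.1. With the same generator, it satisfies Assumption 4.2 with $w+4\delta$.

We have $\mu_Y=(1-\delta)\mu_Y^\circ+\delta\mu_Y'$ for a probability measure $\mu'_Y$. Also $\pi_y$ is a mixture of $\pi^\circ_y$ and another probability measure, and the weight of the latter has $\mu_Y$-mean $\delta$. Hence
$$\mathcal E\le\mathcal E^\circ+(1+A)\delta+2\delta\le\mathcal E^\circ+3\delta/\sigma.$$
Now apply (6) to $\mathcal E^\circ$. ∎

For example, take a Gaussian prior and a linear map, and let $v$ be the trace of the covariance of $\mathcal F(X)$. Gaussian concentration gives $\delta\le w$ with $B=C\sqrt{(1+v)L}$. For $w\le1/e$, the tuning in (b) then has error at most $C\sqrt{1+v}\,w\log^2(1/w)$.

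### 4.1. Comparison with the analysis of Ray et al.

Let $g_n$ be generators with errors $w_n\to0$. With $J=1$ and $\sigma_n=w_n^{1/(m+3)}$, estimate (7) gives weak convergence to $\pi_{\hat y}$ at every $\hat y$. This is the conclusion sought in [1, Theorem 4.2], now with one explicit $\sigma_n$ for all measurements and all bounded continuous statistics. The tuning in (b) gives the pointwise rate $w_n\log^{3(m+1)/2}(1/w_n)$.

Some perturbation is necessary. Let $\mathcal F=0$, let $X$ be uniform on $\{\pm1\}$, and let $\pi_y^{g_n}(\{\pm1\})=(1\pm\cos ny_1)/2$. Gaussian integration by parts gives $W_1\le2/n$. However, the generated mean $\cos n\hat y_1$ does not tend to zero at any $\hat y$. Thus the unperturbed statement [1, Theorem 4.1] does not follow from $w_n\to0$ and the boundedness assumptions, which are all that its proof uses. The gap is the claim that the threshold $\tilde\sigma_2$ there is independent of $n$.

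The average over measurements in (6) is also necessary for a dimension-free result. Let $\epsilon\in\{\pm1\}$ and $i\in\{1,\dots,m\}$ be independent and uniform, and let $X=\epsilon(1+i/m^2)$. Consider the two forward maps $\mathcal F_\pm(X)=\pm\epsilon e_i$. The posterior mean of $\epsilon$ is
$$\pm\sum_l\sinh y_l\Big/\sum_l\cosh y_l,$$
which tends to zero in probability as $m\to\infty$. A generator that outputs a fair sign therefore has $W_1\to0$ for both models. At $\hat y=(1,\dots,1)$, however, the two posterior means are $\pm\tanh1$.

## 5. Optimality of the evaluation rules

Fix $B\ge1$ and $0<w<1$. For a rule $K$ on $\mathbb R^m$, let $\mathcal R(K)$ be the supremum of $\mathcal E(K)$ over all $N_X$, all models satisfying Assumption 4.1, and all generators with $W_1(\mu_{XY},\mu^g_{XY})\le w$. Define
$$\mathcal R_{\rm all}=\sup_m\ \inf_K\ \mathcal R(K).$$
Define $\mathcal R_{\rm samp}$ and $\mathcal R_{\rm add}$ by restricting the infimum to sampling rules and to additive rules. The rule may thus depend on $m$, $B$ and $w$, but on no other feature of the centered and whitened model.

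For the next three lemmas, let $K_m$ be rules with $\mathcal R(K_m)\le\varepsilon$ for every $m$, and put $\Lambda=\varepsilon/w$. We write $(S,S_a)$ for a standard Gaussian pair with correlation $a$. The first lemma reduces the rules to a single measure on an interval.

**Lemma 5.1.** *There is a signed measure $\kappa$ on $[-1,1]$ with the following properties, in which $\phi$ is any continuous function with $|\phi|\le1$.*

*(i) The total variation of $\kappa$ is at most $4\Lambda$, and $|\kappa([-1,1])-1|\le3\varepsilon$.*

*(ii) For $k(t)=(1+e^{-Bt})^{-2}$,*
$$\Big|\int\mathbb E[\phi(S)k(S_a)]\,\kappa(da)-\mathbb E[\phi(S)k(S)]\Big|\le C_B\,\varepsilon.$$

*(iii) For $d>0$ and bounded Lipschitz $\psi$, with $r=e^{-d(1-a)}$,*
$$\Big|\int r\,\mathbb E[\phi(S)\psi(S_r)]\,\kappa(da)\Big|\le6\varepsilon\|\psi\|_\infty+\frac{4\Lambda}{\sqrt d}\,\mathbb E|\psi(S)|.$$

*(iv) For sampling rules, $\kappa$ is nonnegative with mass at most $1$. For additive rules, $\kappa$ is concentrated at $1$.*

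*Proof.* Let $\Sigma=\{y:\big||y|^2/m-1\big|\le m^{-1/4}\}$. By Chebyshev's inequality, $\gamma(\Sigma^c)\le2m^{-1/2}$. We write $K=K_m$ and take $m$ large.

(i) Let $A_1,\dots,A_I$ be a Borel partition of $\mathbb R^m$. Take $X=0\in\mathbb R^I$ and $\mathcal F=0$. Put $\theta=w/2$ on $\Sigma$ and $\theta=1$ elsewhere, and set
$$\pi^g_y=(1-\theta(y))\,\delta_0+\theta(y)\,\delta_{e_i}\qquad(y\in A_i).$$
Then $W_1\le\int\theta\,d\gamma\le w$. Test functions with $q(0)=0$ and $q(e_i)=\pm1/2$ show that
$$\int\sum_i\Big|\int_{A_i}\theta(\tilde y)K(y,d\tilde y)\Big|\,\gamma(dy)\le2\varepsilon.$$
Refine the partitions so that they generate the Borel sets. Monotone convergence gives $\iint\theta(\tilde y)|K|(y,d\tilde y)\gamma(dy)\le2\varepsilon$, and hence
$$\int|K|(y,\mathbb R^m)\,\gamma(dy)\le4\Lambda,\qquad\int|K|(y,\Sigma^c)\,\gamma(dy)\le2\varepsilon.\tag{8}$$

Restrict $\gamma(dy)K(y,d\tilde y)$ to $\Sigma\times\Sigma$, and let $\kappa_m$ be its image under $a=y\cdot\tilde y/(|y||\tilde y|)$. By (8), a subsequence converges weak-* to a measure $\kappa$ of total variation at most $4\Lambda$. The test function $q=1$ gives $\int|K(y,\mathbb R^m)-1|\,\gamma(dy)\le\varepsilon$. With (8), this proves the bound on the mass.

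All limits below are taken along this subsequence. By (8), integrands that tend to zero uniformly on $\Sigma\times\Sigma$ do not contribute to them.

(ii) For a unit vector $v$, take $\mathcal F(x)=Bxv$ and a prior on $\{-1,0,1\}$ with weights proportional to $(e^{B^2/2},2,e^{B^2/2})$. Then $\pi_y(\{1\})=k(v\cdot y)$. The exact generator and (3) give
$$\int\Big|\int k(v\cdot\tilde y)K(y,d\tilde y)-k(v\cdot y)\Big|\,\gamma(dy)\le e^{B^2/2}\varepsilon.$$
Test the difference against $\phi(v\cdot y)1_\Sigma(y)$, and discard $\tilde y\notin\Sigma$ at a cost of $2\varepsilon$. Then average over $v=\zeta/|\zeta|$ with $\zeta\sim\gamma$.

The pair $(\zeta\cdot y/|y|,\ \zeta\cdot\tilde y/|\tilde y|)$ has the law of $(S,S_a)$. The ratios $|y|/|\zeta|$ and $|\tilde y|/|\zeta|$ tend to $1$ in probability, uniformly on $\Sigma$. Letting $m\to\infty$ proves (ii).

(iii) Take $\mathcal F=0$, $X$ uniform on $\{\pm1\}$, and $\pi^g_y(\{\pm1\})=(1\pm h(y))/2$, where $|h|\le1$. If $f$ is 1-Lipschitz, then $(f(1,y)-f(-1,y))/2$ is 1-Lipschitz and bounded by $1$. Thus $W_1\le\|h\gamma\|$. Testing with $q(\pm1)=\pm1$ gives $\mathcal E(K)\ge\int|Kh|\,d\gamma$. By scaling, every bounded measurable $h$ satisfies
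$$\int|Kh|\,d\gamma\le\varepsilon\|h\|_\infty+\Lambda\|h\gamma\|.\tag{9}$$

We choose $h$ at random. Let $\Xi$ be a centered Gaussian field with smooth paths and covariance $r'(y,\tilde y)=e^{-d|y-\tilde y|^2/(2m)}$. Independently, let $\zeta\sim\mathcal N(0,\frac dmI)$ and let $\vartheta$ be uniform on $[0,2\pi]$. Put
$$h(y)=\psi(\Xi(y))\cos(\zeta\cdot y+\vartheta),\qquad f(y)=2\phi(\Xi(y))\cos(\zeta\cdot y+\vartheta).$$
Integrate the cosine by parts in the direction $v=\zeta/|\zeta|$. This gives
$$\|h\gamma\|\le\frac1{|\zeta|}\int\Big[(1+|v\cdot y|)\,|\psi(\Xi(y))|+\operatorname{Lip}(\psi)\,|\partial_v\Xi(y)|\Big]\gamma(dy).$$
We have $\mathbb E|\partial_v\Xi|^2=d/m$ and $\mathbb E|\zeta|^{-2}=m/(d(m-2))$. Therefore
$$\limsup_m\ \mathbb E\|h\gamma\|\le2d^{-1/2}\,\mathbb E|\psi(S)|.$$

Use (9) to bound $\int_\Sigma f\,Kh\,d\gamma$, and discard $\tilde y\notin\Sigma$ at a cost of $4\varepsilon\|\psi\|_\infty$. By independence,
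$$\mathbb E[f(y)h(\tilde y)]=r'\,\mathbb E[\phi(S)\psi(S_{r'})].$$
On $\Sigma\times\Sigma$ we have $|y-\tilde y|^2/(2m)=1-a+O(m^{-1/4})$, so $r'-r\to0$ uniformly. Taking expectations and then the limit proves (iii).

(iv) The claim for sampling rules is immediate. Let $K(y,\cdot)=\alpha(\cdot-y)$. By (8), $\alpha$ has total variation at most $4\Lambda$. Fix $\delta>0$, and suppose that $y,y+u\in\Sigma$ and $a\le1-\delta$. For large $m$,
$$|u|^2\ge\delta m,\qquad\big|2y\cdot u+|u|^2\big|\le2m^{3/4}\le|u|^2/2.$$
So $|y\cdot u|\ge|u|^2/4$. For fixed $u$, this event has $\gamma$-probability at most $16/(\delta m)$. Hence $|\kappa_m|([-1,1-\delta])\to0$. ∎

Property (ii) forces the rules to reproduce low frequencies very accurately.

**Lemma 5.2.** *Suppose that $\Lambda\le BL^{3/2}$ and that $w$ is sufficiently small in terms of $B$. Then, with $D=B^2L^2/3200$,*
$$\Big|\int e^{-d(1-a)}\kappa(da)-1\Big|\le2w^{1/4}\qquad(0\le d\le D).$$

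*Proof.* Let hats denote coefficients in the orthonormal Hermite basis $(h_\ell)$. We first show that
$$|\hat k_\ell|\ge c_B\,e^{-4\sqrt\ell/B}\qquad(\ell\ge0).\tag{10}$$
Put $\tau(t)=\tanh(Bt/2)$, so that $k=\frac12+\frac12\tau-\frac1{2B}\tau'$. We use the classical formulas
$$\tau(t)=\frac2B\int_0^\infty\frac{\sin\omega t}{\sinh(\pi\omega/B)}\,d\omega,\qquad\mathbb E[e^{i\omega S}h_\ell(S)]=\frac{(i\omega)^\ell e^{-\omega^2/2}}{\sqrt{\ell!}}.$$
For odd $\ell$ they give
$$|\hat\tau_\ell|=\frac2B\int_0^\infty\frac{\omega^\ell e^{-\omega^2/2}}{\sqrt{\ell!}\,\sinh(\pi\omega/B)}\,d\omega\ge c_B\,\ell^{-1/4}e^{-\pi\sqrt\ell/B}.$$
For the inequality, restrict the integral to $[\sqrt\ell,\sqrt\ell+1]$, where $\omega^\ell e^{-\omega^2/2}\ge e^{-1}(\ell/e)^{\ell/2}$, and use Stirling's formula. Now $\hat k_\ell=\hat\tau_\ell/2$ for odd $\ell$, and $\hat k_\ell=-\sqrt{\ell+1}\,\hat\tau_{\ell+1}/(2B)$ for even $\ell\ge2$. Since $\hat k_0>0$, (10) follows.

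Let $\lambda_\ell=\int a^\ell\,\kappa(da)$. The function
$$\Delta(t)=\int\mathbb E[k(S_a)\mid S=t]\,\kappa(da)-k(t)$$
is continuous and bounded by $4\Lambda+1$. By Mehler's formula its coefficients are $(\lambda_\ell-1)\hat k_\ell$. Property (ii) with $\phi=\Delta/(4\Lambda+1)$ gives
$$\sum_\ell(\lambda_\ell-1)^2\,\hat k_\ell^2\le C_B\,\varepsilon(4\Lambda+1)\le C_B\,wL^3.$$
For $\ell\le8D=(BL/20)^2$, (10) now yields $|\lambda_\ell-1|\le C_Bw^{3/10}L^{3/2}\le w^{1/4}$.

Finally, $e^{-d(1-a)}=\mathbb E\,a^N$ with $N$ Poisson of mean $d$, and $\mathbb P(N>8D)\le e^{(e-1)d-8D}\le e^{-4D}$. The error is therefore at most $w^{1/4}+(4\Lambda+1)e^{-4D}\le2w^{1/4}$. ∎

Property (iii) bounds the action of $\kappa$ on every smooth function localized near $a=1$.

**Lemma 5.3.** *Let $w\le1/e$ and $0<d\le L^4$. If $\Phi\in C^5[0,\infty)$ vanishes on $[2,\infty)$, then*
$$\Big|\int\Phi(d(1-a))\,\kappa(da)\Big|\le C\Lambda d^{-1/2}\|\Phi\|_{C^5}.$$

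*Proof.* For $|b|\le\sqrt L/2$, take $\psi(t)=\min(e^{bt-b^2/2},w^{-1/2})$. Then $\mathbb E\psi(S)\le1$ and
$$\mathbb E\big|e^{bS-b^2/2}-\psi(S)\big|\le w^{1/2}\,\mathbb Ee^{2bS-b^2}=w^{1/2}e^{b^2}\le w^{1/4}.$$
Also $\mathbb E[e^{iS}e^{bS_r-b^2/2}]=e^{-1/2}e^{ibr}$. Apply (iii) with $\phi=\cos$ and $\phi=\sin$, and use (i) for the truncation error. This gives
$$\Big|\int re^{ibr}\,\kappa(da)\Big|\le C\Lambda(d^{-1/2}+w^{1/4})\le C\Lambda d^{-1/2},\qquad r=e^{-d(1-a)}.$$
For all other real $b$, the left side is at most $4\Lambda$.

The function $\Psi(r)=\Phi(-\log r)/r$ on $(0,1]$ vanishes for $r\le e^{-2}$. It extends to a function on $\mathbb R$ supported in $[0,2]$, with $C^5$ norm at most $C\|\Phi\|_{C^5}$. Its Fourier transform is thus bounded by $C\|\Phi\|_{C^5}(1+|b|)^{-5}$. Fourier inversion gives
$$\Big|\int r\Psi(r)\,\kappa(da)\Big|\le C\Lambda\,(d^{-1/2}+L^{-2})\,\|\Phi\|_{C^5}.$$
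Since $L^{-2}\le d^{-1/2}$, the lemma follows. ∎

**Theorem 5.1.** *Let $B\ge1$. For every $0<w<1$,*
$$\mathcal R_{\rm add}\ge1/9.$$
*Moreover, there is $w_0(B)>0$ such that, for $0<w\le w_0(B)$,*
$$c_B\,w^{2/3}\le\mathcal R_{\rm samp}\le271(Bw)^{2/3},$$
$$c\,Bw\log^{3/2}(1/w)\le\mathcal R_{\rm all}\le C\,Bw\log^{3/2}(1/w).$$

*Proof.* The upper bounds are in Theorem 4.1. For each lower bound, take any $\varepsilon$ larger than the quantity in question, choose rules $K_m$ of the corresponding type with $\mathcal R(K_m)\le\varepsilon$, and apply Lemma 5.1. Property (iii) with $\phi=\psi=1$ reads
$$\Big|\int e^{-d(1-a)}\kappa(da)\Big|\le6\varepsilon+4\Lambda/\sqrt d.\tag{11}$$

*Additive rules.* Letting $d\to\infty$ gives $|\kappa(\{1\})|\le6\varepsilon$. By (i) and (iv), $1\le9\varepsilon$.

*Sampling rules.* We have
$$\mathbb E[k(S)k(S_a)]=\sum_\ell\hat k_\ell^2a^\ell\le\mathbb Ek(S)^2-\hat k_1^2(1-a),$$
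and $\hat k_1=\mathbb Ek'(S)>0$. Properties (ii), with $\phi=k$, and (iv) give $\int(1-a)\,\kappa(da)\le C_B\varepsilon$. The left side of (11) is therefore at least $1-3\varepsilon-C_B\varepsilon d$. Choosing $d=1/(2C_B\varepsilon)$ gives
$$\tfrac12\le9\varepsilon+4\sqrt{2C_B}\,\varepsilon^{3/2}/w.$$
Hence $\varepsilon\ge c_Bw^{2/3}$.

*General rules.* We may assume $\Lambda\le BL^{3/2}$, since otherwise there is nothing to prove. We construct a function whose integral is large by Lemma 5.2 and is bounded above by Lemma 5.3.

Let $n$ be a power of two in $(L/200,L/100]$, and let $T_n$ be the Chebyshev polynomial. Put
$$P(z)=\frac{1-T_n(2z-1)}{2n^2(1-z)},\qquad Q(t)=P(e^{-t/n^2})^6,\qquad d_*=\frac{nD}6.$$
For small $w$ we have $cB^2L^3\le d_*\le L^4$.

The polynomial $P$ has degree $n-1$, and $P(1)=1$. The absolute values of the coefficients of $T_n(2z-1)$ sum to $T_n(3)\le6^n$. Each coefficient of $P$ is thus at most $(1+6^n)/(2n^2)$ in absolute value, and those of $P^6$ have absolute sum at most $6^{6n}\le w^{-1/8}$. The function $Q(d_*(1-a))$ is a combination, with these coefficients, of exponentials $e^{-d(1-a)}$ with $0\le d\le D$. Lemma 5.2 gives
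$$\int Q(d_*(1-a))\,\kappa(da)\ge1-2w^{1/8}\ge\tfrac12.\tag{12}$$

Next we show that $Q$ decays. By Markov's polynomial inequality, differentiation multiplies the supremum on $[0,1]$ of a polynomial of degree at most $n$ by at most $2n^2$. In particular $|P|\le1$ on $[0,1]$, and clearly $|n^2(1-z)P(z)|\le1$ there. Taylor expansion then bounds both polynomials by $e^2$ at complex points within $n^{-2}$ of $[0,1]$. At such points
$$|P(z)|\le\frac{2e^2}{1+n^2|1-z|}.$$
If $t\ge0$ and $|t'-t|\le1/2$, then $e^{-t'/n^2}$ is within $n^{-2}$ of $e^{-t/n^2}$. Also $n^2(1-e^{-t/n^2})\ge\frac12\min(t,n^2)$. Cauchy's estimates now give
$$|Q^{(j)}(t)|\le C\,(1+\min(t,n^2))^{-6}\qquad(t\ge0,\ 0\le j\le5).\tag{13}$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Write $n^2=2^I$ and set
$$\Phi_0=Q\chi,\qquad\Phi_i(t)=Q(2^it)\,(\chi(t)-\chi(2t))\quad(1\le i\le I).$$
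By (13), $\|\Phi_i\|_{C^5}\le C2^{5i}2^{-6i}$. Moreover,
$$Q(t)=\sum_{i=0}^I\Phi_i(2^{-i}t)+Q(t)\big(1-\chi(t/n^2)\big),$$
and the last term is bounded by $Cn^{-12}$. Apply Lemma 5.3 to $\Phi_i$ with $d=2^{-i}d_*$, and apply (i) to the last term. With (12), we obtain
$$\frac12\le C\Lambda d_*^{-1/2}\sum_{i\ge0}2^{-i/2}+C\Lambda n^{-12}\le C\Lambda d_*^{-1/2}.$$
Thus $\varepsilon/w=\Lambda\ge cBL^{3/2}$. ∎

The logarithmic factor in Theorem 5.1 is specific to rules that do not adapt to the model. It can be reduced if the evidence $p$ is available.

**Proposition 5.1.** *Under Assumptions 4.1 and 4.2, for $w$ sufficiently small in terms of $B$, there is a rule depending on $p$ with $\mathcal E\le CwL/\log L$.*

*Proof.* Put $z_j=(2j-1)/(2J)$, $\rho_j=1-z_j^2$ and $t_j=(1-\rho_j^2)^{1/2}\ge z_j$. Use
$$K(y,d\tilde y)=\sum_jc_j\,\frac{p(\tilde y)}{p(y)}\,U_{t_j}(y,d\tilde y).$$
In the duality argument of Lemma 4.2, the test function becomes $\mathbb E_\xi\,q(x,\rho_jy+t_j\xi)$. It is bounded by $1$ and is $\sqrt2/t_j$-Lipschitz. By Lemma 4.1, the generator's error contributes at most $5Jw$.

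For the bias, $(U_{t_j}(p\pi))_y$ has density $G(z_j)$ with respect to $\mu_X$, where
$$G(z)=\exp\big(\rho\,\mathcal F(x)\cdot y-\rho^2|\mathcal F(x)|^2/2\big),\qquad\rho=1-z^2.$$
Here $G$ is even and entire, $G(0)$ is the density of $p(y)\pi_y$, and
$$\int|G(z)|\,\gamma(dy)=e^{(\operatorname{Im}\rho)^2|\mathcal F(x)|^2/2}\le e^{B^2|z|^4/2}.$$
Apply (4) with nodes $z_j$ and $R^4=J/B^2\ge16$, and integrate in $x$ and $y$. The bias is at most $(16eB^2/J)^{J/2}$. For $J=\lceil3L/\log L\rceil$ and small $w$, this is at most $w$. ∎

## 6. Conclusions and outlook

Under Gaussian noise, the joint error minimized by a Full-GP cWGAN controls the mean posterior error almost linearly, in every dimension and for every generator, provided that the generator is evaluated suitably. Additive perturbations cannot give such a guarantee. A single noise-preserving perturbation is optimal in $w$ among sampling rules. Its extrapolation over $\lceil\log(1/w)\rceil$ noise levels is optimal among all model-independent linear rules, including the logarithmic factor and the dependence on $B$.

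The numerical constants have not been optimized, and $B$ can itself grow when more informative measurements are added. Two questions remain open. One is the extension to non-Gaussian noise. The other is the exact logarithmic factor for procedures that are nonlinear or use the evidence. The priors $\delta_0$ and $\delta_w$ show that such procedures still incur an error of order $w$, while Proposition 5.1 gives the upper bound $wL/\log L$.
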